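\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}

\title{Uniform Stability of Stochastic Ring Networks\\ with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Storm, Kager, Mandjes and Borst proved that a slotted ring with Bernoulli arrivals, probabilistic routing and priority for circulating traffic is stable exactly when every station has load below one. We show that this stability is exponential and uniform over all rings. Suppose that every load is at most $\rho<1$ and that each type of vehicle completes on average at most $\beta$ full laps. Then the stationary probability of waiting at least $t$ steps at any station is at most $Me^{-\gamma t}$, where $M$ and $\gamma$ depend on $\rho$ and $\beta$ alone. The size of the ring, the arrival rates and the routing are otherwise arbitrary. The exponent $\gamma$ is explicit and best possible for every $\rho$ and $\beta$. If no vehicle completes a full lap, the worst case over all rings is of exact order $t^{-3/2}(\rho e^{1-\rho})^t$.

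\medskip
\noindent
{\sc Keywords.} Ring-topology queueing networks $\diamond$ Uniform stability $\diamond$ Waiting times $\diamond$ Delay sequences $\diamond$ Large deviations
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper studies a ring of cells that is fed by on-ramp queues. Vehicles on the ring advance one cell per time step until they exit, and a queued vehicle can enter only through an empty cell. The model was introduced in~\cite{SBKM} to describe roundabouts, and it also describes slotted communication rings. Storm, Kager, Mandjes and Borst~\cite{SKMB} proved that its Markov chain is positive recurrent if and only if the load $\rho_i$ of every station $i$ is less than one.

That theorem concerns one ring at a time. It leaves open whether a fixed margin of spare capacity keeps delays under control across different rings. A blocked queue later releases its vehicles in a burst, the burst blocks queues further downstream, and in a large ring this can be repeated many times. When the stations differ, it can happen on many length scales at once.

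Our main result, Theorem~\ref{thm:main}, shows that the accumulated effect is bounded, and finds the exponential rate of the worst case. Consider all rings whose loads are at most $\rho<1$ and in which each type of vehicle completes on average at most $\beta$ full laps. Every stable ring belongs to such a class. We prove that the stationary waiting time $W_i$ at any station of any of these rings satisfies
\[
	\PP(W_i\ge t)\le M(\rho,\beta)\,e^{-\gamma(\rho,\beta)t},
\]
and that the explicit exponent $\gamma(\rho,\beta)$ cannot be increased. It is the decay rate of the busy period of a single queue with unit services, load $\rho$, and Poisson arrivals of geometric batches of mean $1+\beta$. For $\beta=0$ we determine the worst-case probability up to a factor that depends only on $\rho$. Two consequences are a necessary and sufficient condition for a family of rings with bounded $\beta$ to be uniformly stable, and the fact that each mean queue length is comparable to the arrival rate of that queue. Our constant $M$ is very large when $\rho$ is near one; see Section~\ref{sec:conclusions}.

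\bigskip

Stability of ring networks under work-conserving policies goes back to Tassiulas and Georgiadis~\cite{TG} and Dai and Weiss~\cite{DW}. Fluid limits, on which~\cite{SKMB} relies, can also give finite moments~\cite{DM}, but with constants that depend on the network. The closest earlier bounds that do not grow with the ring concern identical stations. Coffman, Kahale and Leighton~\cite{CKL}, following~\cite{CGG}, bounded the mean waiting time at every load below one when trip lengths are geometric with mean proportional to the size of the ring. For uniform destinations this covers loads below $1/2$, and the extension to all loads is recorded as Hypothesis~1 in Bradley's thesis~\cite{Bradley}. Bradley bounded the mean queue length per station in that model by a constant, at every load below one. Kahale and Leighton~\cite{KL} obtained exponential delay bounds for greedy routing on arrays with random destinations, and analyzed the ring under the farthest-first policy. Our theorem requires no symmetry and no relation between trip lengths and the size of the ring, and it gives the optimal tail exponent.

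The proof uses two known ideas. As in~\cite{TG,SKMB}, we trace a large backlog backwards in time and upstream through busy periods. As in the delay-sequence arguments of packet routing~\cite{Leighton}, we then sum over all possible traces. In a general ring there are too many traces for this sum to be useful. The new ingredient is a rule for choosing the next vehicle on the trace, which weighs its age against the amount of traffic that is skipped by jumping to its origin. Under this rule every step of the trace is long, and the skipped traffic consumes only part of the spare capacity.

\bigskip

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. In Section~\ref{sec:unrolled} we unroll the ring onto the line, and in Section~\ref{sec:proof} we prove the main theorem. Section~\ref{sec:related} treats related models, and Section~\ref{sec:conclusions} lists what remains open.

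\emph{Notation.} We write $\Z_+$ for the non-negative integers and $\E[Y;\cE]$ for the expectation of $Y$ restricted to the event $\cE$. Empty sums are $0$ and empty products are $1$.

\section{Model description}
\label{sec:model}

We use the model of~\cite{SKMB}. There are $L\ge1$ cells and $L$ queues, and indices are read modulo $L$. Let $Q_i(t)$ be the length of queue $i$ at time $t$. Set $C_i(t)=0$ if cell $i$ is empty, and $C_i(t)=j\in\{1,\dots,L\}$ if it holds a vehicle of \emph{type} $j$, meaning one that came from queue $j$. The rules are as follows, with all random choices independent.
\begin{itemize}
\item At each time $t$ a vehicle joins queue $i$ with probability $p_i\in[0,1)$. It is counted in $Q_i(t)$.
\item A type-$j$ vehicle in cell $i$ at time $t$ exits with probability $q_{ij}$. Otherwise it is in cell $i+1$ at time $t+1$.
\item If $C_i(t)=0$ and $Q_i(t)>0$, the oldest vehicle in queue $i$ \emph{enters} at time $t$. It is in cell $i+1$ at time $t+1$.
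\end{itemize}
We assume that $c_j:=\prod_{i=1}^L(1-q_{ij})<1$ for all $j$. A \emph{ring} is a choice of $L$, the $p_i$ and the $q_{ij}$. The states of the queues and cells form a Markov chain $X(\cdot)$, which we consider on the set of states reachable from the empty state. There it is irreducible and aperiodic. The ring is \emph{stable} if this chain is positive recurrent.

Cell $i$ and queue $i$ together form \emph{station} $i$. A station is \emph{idle} when both are empty and \emph{busy} otherwise. A busy station is \emph{used} by exactly one vehicle: the one in the cell if there is one, and otherwise the one that enters.

The number of steps that a type-$j$ vehicle spends in cells is its \emph{trip length}. It is distributed as a variable $T_j\ge1$ with
\begin{equation}\label{eq:T}
	\PP(T_j\ge d)=\prod_{i=j+1}^{j+d-1}(1-q_{ij}),\qquad d\ge1 .
\end{equation}
If the vehicle enters at time $e$ and has trip length $T$, it uses station $j+d$ at time $e+d$ for $d=0,\dots,T$.

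\section{Uniform stability and main result}
\label{sec:main}

\subsection{Loads and laps}

Let $b_{ij}$ be the mean number of visits of a type-$j$ vehicle to cell $i$. The load of station $i$ is
\[
	\rho_i:=p_i+\sum_{j=1}^L b_{ij}\,p_j .
\]
Theorem~3.4 of~\cite{SKMB} states that a ring is stable if and only if $\max_i\rho_i<1$. The diagonal entry $b_{jj}=\E\floor{T_j/L}$ is the mean number of full laps of a type-$j$ vehicle. For $\rho\in(0,1)$ and $\beta\ge0$, let $\cR(\rho,\beta)$ be the set of all rings, of any size, with
\[
	\max_i\rho_i\le\rho\qquad\text{and}\qquad\max_j b_{jj}\le\beta .
\]

Call $z\ge1$ \emph{admissible} if $\beta(z-1)<1$, and for such $z$ put
\[
	\varphi(z):=\frac1{1-\beta(z-1)},\qquad
	\psi(z):=(z-1)\varphi(z),\qquad
	\alpha(z):=\log z-\rho\,\psi(z).
\]
The function $\alpha$ is strictly concave, with $\alpha(1)=0$ and $\alpha'(1)=1-\rho$, and it tends to $-\infty$ at the right end of its domain. It therefore has a unique maximizer $z_*>1$, and
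\begin{equation}\label{eq:gamma}
	\gamma=\gamma(\rho,\beta):=\max_z\alpha(z)>0 .
\end{equation}
For $\beta=0$ we have $z_*=1/\rho$ and $\gamma=\rho-1-\log\rho$. For fixed $\beta$ we have $\gamma\sim(1-\rho)^2/(2+4\beta)$ as $\rho\uparrow1$.

Our upper bounds use the routing only through the loads and the following estimate.

\begin{lemma}\label{lem:laps}
If $b_{jj}\le\beta$ and $z$ is admissible, then for all $d\in\Z_+$,
\begin{equation}\label{eq:laps}
	\E\bigl[z^{\floor{(T_j-d)/L}};\,T_j\ge d\bigr]\le\varphi(z)\,\PP(T_j\ge d).
\end{equation}
\end{lemma}

\begin{proof}
Let $a_j:=\PP(T_j\ge L)$. By~\eqref{eq:T} we have $c_j\le a_j$ and $b_{jj}=a_j/(1-c_j)$. Also by~\eqref{eq:T}, for $m\ge1$ the probability $\PP(T_j\ge d+mL)$ equals $c_j^m\,\PP(T_j\ge d)$ if $d\ge1$, and $a_jc_j^{m-1}$ if $d=0$. In both cases it is at most $a_jc_j^{m-1}\PP(T_j\ge d)$. Since $c_j/(1-c_j)\le\beta$, we have $1-c_jz\ge(1-c_j)/\varphi(z)>0$. Hence the left side of~\eqref{eq:laps} is at most $\PP(T_j\ge d)$ times
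\[
	1+(z-1)\sum_{m\ge1}z^{m-1}a_jc_j^{m-1}
	=1+\frac{(z-1)a_j}{1-c_jz}
	\le1+\beta(z-1)\varphi(z)=\varphi(z).\qedhere
\]
\end{proof}

\subsection{Main result}

Let $D_i(a)$ be the least $k\ge0$ such that station $i$ is idle at time $a+k$. Let $W_i(a)$ be the least $k\ge0$ such that, at time $a+k$, cell $i$ is empty and queue $i$ contains no vehicle that arrived before time $a$. Then $W_i(a)\le D_i(a)$, and a vehicle that joins queue $i$ at time $a$ enters at time $a+W_i(a)$.

Vehicles that join queue $i$ at time $a$ or later do not enter before time $a+W_i(a)$. So $W_i(a)$ is independent of their arrivals, and its law is the law of the waiting time of a vehicle arriving at time $a$. For a stable ring, $W_i$ and $D_i$ denote these variables in stationarity.

\begin{theorem}[Main result]\label{thm:main}
Let $\rho\in(0,1)$ and $\beta\ge0$, and let $\gamma$ be given by~\eqref{eq:gamma}.
\begin{enumerate}
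\item[(a)] There is a constant $M=M(\rho,\beta)$ such that every ring in $\cR(\rho,\beta)$ is stable and satisfies
\[
	\PP(W_i\ge t)\le\PP(D_i\ge t)\le Me^{-\gamma t}
	\qquad\text{for all $i$ and all $t\in\Z_+$.}
\]
\item[(b)] For every $\gamma'>\gamma$ there are a ring in $\cR(\rho,\beta)$ and a station $i$ with $p_i>0$ such that $\PP(W_i\ge t)\ge e^{-\gamma't}$ for all large $t$.
\item[(c)] If $\beta=0$, there are constants $M_1,M_2>0$, depending only on $\rho$, such that for all integers $t\ge1$,
\[
	M_1t^{-3/2}e^{-\gamma t}\le\sup\PP(W_i\ge t)\le\sup\PP(D_i\ge t)\le M_2t^{-3/2}e^{-\gamma t}.
\]
The suprema are over all rings in $\cR(\rho,0)$ and all their stations.
\end{enumerate}
\end{theorem}

Part (a) contains the sufficiency half of the theorem of~\cite{SKMB}, which we do not use in the proof. We close this section with two consequences. Call a family of rings \emph{uniformly stable} if its members are stable and $\PP(D_i\ge t)\to0$ as $t\to\infty$, uniformly over its members and their stations.

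\begin{corollary}\label{cor:family}
A family of rings on which $\max_jb_{jj}$ is bounded is uniformly stable if and only if the supremum of $\max_i\rho_i$ over the family is less than one.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). In a stable ring, cell $i$ is occupied with stationary probability $\sum_jb_{ij}p_j$ \cite[Proposition~3.1]{SKMB}, and vehicles enter from queue $i$ at rate $p_i$. So station $i$ is idle with probability $1-\rho_i$. A union bound gives $\PP(D_i\ge t)\ge1-t(1-\rho_i)$, and necessity follows.
\end{proof}

The bound on the number of laps cannot be dropped. For $L=1$ and $q_{11}=q$ we have $\PP(D_1\ge t)\ge\rho_1(1-q)^{t-1}/(1+q)$ for $t\ge1$, which tends to $\rho_1$ as $q\to0$ with $\rho_1$ fixed.

\begin{corollary}\label{cor:queues}
For every ring in $\cR(\rho,\beta)$, every station $i$ and every $k\ge1$, in stationarity,
\[
	\E W_i\le\frac{1+\log M}{\gamma},\qquad
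	\E Q_i=p_i(1+\E W_i),\qquad
	\PP(Q_i\ge k)\le Me^{\gamma}\Bigl(\frac{p_i}{p_i+e^\gamma-1}\Bigr)^k .
\]
\end{corollary}

\begin{proof}
The first bound follows by integrating $\min\{1,Me^{-\gamma t}\}$. The event $Q_i(0)\ge k$ occurs exactly when the $k$th most recent arrival is still in the queue. If it arrived at time $-u$, this means that $W_i(-u)\ge u$. By the independence noted above,
\[
	\PP(Q_i\ge k)=\sum_{u\ge k-1}\binom{u}{k-1}p_i^k(1-p_i)^{u-k+1}\,\PP(W_i\ge u).
\]
Summing over $k\ge1$ gives the mean. Inserting Theorem~\ref{thm:main}(a) and summing the negative binomial series gives the tail bound.
\end{proof}

\section{The unrolled ring}
\label{sec:unrolled}

Fix a ring in $\cR(\rho,\beta)$, and let it be empty at all times $t\le0$. To each station and each time $t\ge1$ we attach an independent \emph{mark}. It says whether a vehicle arrives there at that time and, if so, what its trip length will be. The marks determine the process, which has the law described in Section~\ref{sec:model}.

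We now pass to coordinates in which circulating vehicles move horizontally. A \emph{site} is a pair $(x,n)\in\Z^2$. It stands for station $x$ at time $x+n$, and we call $n$ its \emph{slot}. A site is \emph{busy} if that station is busy at that time. The sites $(x+mL,n-mL)$, $m\in\Z$, stand for the same station and time, and form a \emph{class}. Marks of distinct classes are independent.

Consider a vehicle that joins queue $j$ at time $a$, enters at time $e\le\infty$, and has trip length $T$. For each integer $u\equiv j \pmod L$ we place a \emph{copy} of it at the site $(u,a-u)$. This copy has \emph{origin} $u$, \emph{release slot} $r=a-u$ and \emph{entry slot} $s=e-u$. It \emph{covers} the integers $x$ with $u\le x\le u+T$. For $u\le x$ define
\[
	\lambda(u,x):=p_u\,\PP(T_u\ge x-u).
\]
If $u+r\ge1$, this is the probability that the site $(u,r)$ carries a copy that covers $x$. By the definition of the loads,
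\begin{equation}\label{eq:load}
	\sum_{u\le x}\lambda(u,x)=\rho_x\le\rho .
\end{equation}

A copy is \emph{pending at} $(x,n)$ if it covers $x$ and $r\le n<s$. Its \emph{age} is then $n-r+1$. Let $Z(x,n)$ be the number of pending copies, and let $A(x,n)$ be the number of copies that cover $x$ and have release slot $n$. Only sites with $u+r\ge1$ carry copies, so both numbers are finite, and both vanish when $x+n\le0$.

\begin{lemma}\label{lem:basic}
The following hold on every sample path.
\begin{enumerate}
\item[(a)] $Z(x,n)=Z(x,n-1)+A(x,n)-\one{(x,n)\text{ is busy}}$.
\item[(b)] If a copy has origin $u$, release slot $r$ and entry slot $s$, then $(u,n)$ is busy for $r\le n\le s$.
\item[(c)] $Q_x(x+n)\le Z(x,n)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vehicle of type $j$ uses station $x$ at time $x+n$ if and only if $d:=x+n-e$ lies in $[0,T]$ and $x-d\equiv j \pmod L$. This says that it has a copy with entry slot $n$ that covers $x$, namely the one with origin $x-d$. Thus there is exactly one copy with entry slot $n$ covering $x$ if $(x,n)$ is busy, and none otherwise. This proves (a). In (b), the vehicle is in queue $u$ at time $u+n$. For (c), each vehicle in queue $x$ at time $x+n$ has a copy with origin $x$ that is pending at $(x,n)$, unless it enters at that time.
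\end{proof}

\section{Proof of the main result}
\label{sec:proof}

Let $B(x,n,t)$ be the event that $(x,r)$ is busy for all $r$ with $n-t<r\le n$. For $t=0$ it is the whole sample space. The core of the proof is the following estimate.

\begin{proposition}\label{prop:moment}
Let $z>1$ be admissible with $\alpha(z)>0$. There is a constant $M_z$, depending only on $\rho$, $\beta$ and $z$, such that for every ring in $\cR(\rho,\beta)$ started empty,
\[
	\E\bigl[z^{Z(x,n)};\,B(x,n,t)\bigr]\le M_z\,e^{-\alpha(z)t}
	\qquad\text{for all $x,n\in\Z$ and $t\in\Z_+$.}
\]
\end{proposition}

We fix such a $z$ in Sections~\ref{sec:counting}--\ref{sec:summing}, and write $\varphi,\psi,\alpha$ for the values of these functions at $z$. Set
\begin{equation}\label{eq:constants}
	K:=z\varphi,\qquad
	\delta:=\frac{\alpha}{2\psi},\qquad
	G:=e^{K/\delta},\qquad
	H:=\Bigl\lceil\frac2\alpha\log\frac{4K^2}{\alpha}\Bigr\rceil .
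\end{equation}
Since $\alpha\le\log z\le z-1\le\psi\le K$, we have $\delta\le1/2$ and $H\ge1$. We will obtain $M_z=2e^{\psi HG}$.

\subsection{Counting copies}
\label{sec:counting}

Copies of the same vehicle are dependent. The first lemma shows that, along a monotone path in the plane, this dependence costs no more than a geometric batch of arrivals would.

Let $\xi\colon\Z\to\Z$ be non-decreasing, and let $U$ be a set of sites contained in a quadrant $\{(u,r)\colon u\le x,\ r\le n\}$. Give each $(u,r)\in U$ a \emph{target} $f(u,r)\ge\max\{u,\xi(r)\}$. Call a site of $U$ \emph{active} if it carries a copy that covers its target. For a class $v$, let $Y_v$ be the number of its active sites. The $Y_v$ are independent, and all but finitely many are identically zero. Define the \emph{mass} of $U$ by
\[
	\mu(U):=\sum_{(u,r)\in U}\lambda\bigl(u,f(u,r)\bigr)\,z^{\ceil{(f(u,r)-\xi(r))/L}} .
\]

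\begin{lemma}\label{lem:count}
If $(u,r)$ is active and its vehicle has trip length $T$, then at most $\floor{(u+T-\xi(r))/L}$ sites of its class with a smaller first coordinate are active. Moreover, $\prod_v\E z^{Y_v}\le e^{\psi\mu(U)}$.
\end{lemma}

\begin{proof}
For $m\ge1$, the site $(u-mL,r+mL)$ can be active only if $u-mL+T\ge\xi(r+mL)\ge\xi(r)$. This gives the first claim. Write $f=f(u,r)$ and $d=f-u$. The bound just obtained is at most
\[
	\floor{(T-d)/L}+\ceil{(f-\xi(r))/L},
\]
and $(u,r)$ is active only if a vehicle arrives there and $T\ge d$.

List the active sites of $v$ by increasing first coordinate, and use $z^{Y_v}-1=(z-1)\sum_{k=1}^{Y_v}z^{k-1}$. The exponent $k-1$ is the number of active sites preceding the $k$th one. Taking expectations and applying Lemma~\ref{lem:laps} to each site, we get
\[
	\E z^{Y_v}-1\le(z-1)\varphi\sum_{(u,r)\in U\cap v}\lambda\bigl(u,f(u,r)\bigr)\,z^{\ceil{(f(u,r)-\xi(r))/L}} .
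\]
Now use $y\le e^{y-1}$ and multiply over $v$.
\end{proof}

For $u\le x$ put $\lambda^*(u,x):=\lambda(u,x)\,z^{\ceil{(x-u)/L}}$.

\begin{lemma}\label{lem:star}
For every $x$ we have $\sum_{u\le x}\lambda^*(u,x)\le K$.
\end{lemma}

\begin{proof}
Write $u=x-d-mL$ with $0\le d<L$ and $m\ge0$, so that $\ceil{(x-u)/L}\le m+1$. Fix $d$ and let $T=T_{x-d}$. Reversing the order of a finite geometric sum gives
\[
	\sum_{m\ge0}z^m\one{T\ge d+mL}=\sum_{m\ge0}z^{\floor{(T-d-mL)/L}}\one{T\ge d+mL}.
\]
By Lemma~\ref{lem:laps}, the expectation of this is at most $\varphi\sum_m\PP(T\ge d+mL)$. Multiply by $zp_{x-d}$, sum over $d$, and use~\eqref{eq:load}.
\end{proof}

\subsection{Tracing a backlog}
\label{sec:tracing}

For each $x$ we define weights $g_x(u)$, $u\le x$, recursively in decreasing order of $u$:
\begin{equation}\label{eq:g}
	g_x(u):=1+\delta^{-1}z^{\ceil{(x-u)/L}}\,S_x(u),\qquad
	S_x(u):=\sum_{u<w\le x}\lambda(w,x)\,g_x(w).
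\end{equation}
Thus $g_x(x)=1$, and $g_x(u)$ is non-increasing in $u$. The next lemma is the reason why our bounds do not depend on the ring.

\begin{lemma}\label{lem:g}
For every $x$ we have $\sum_{u\le x}\lambda(u,x)\,g_x(u)\le G$.
\end{lemma}

\begin{proof}
By~\eqref{eq:g} and the inequality $\lambda\le\lambda^*/\delta$,
\[
	1+S_x(u-1)=1+S_x(u)+\lambda(u,x)+\frac{\lambda^*(u,x)}{\delta}S_x(u)
	\le\bigl(1+S_x(u)\bigr)\Bigl(1+\frac{\lambda^*(u,x)}{\delta}\Bigr).
\]
Iterate from $S_x(x)=0$ and apply Lemma~\ref{lem:star}.
\end{proof}

Fix $x$, $n$ and $t$, and put $x_0:=x$ and $n_0:=n-t$. A \emph{trace} is a sequence of integers $\chi=(x_1,h_1,\dots,x_m,h_m)$ with $m\ge0$,
\[
	x_0\ge x_1\ge\dots\ge x_m\qquad\text{and}\qquad h_1,\dots,h_m>H .
\]
We write $n_k:=n_{k-1}-h_k$ and $h(\chi):=h_1+\dots+h_m$. To a trace we associate the following deterministic sets of sites $(u,r)$, where $1\le k\le m$:
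\begin{align*}
	U_0&:=\{u\le x_0,\ \ n_0<r\le n\}&&\text{with target }x_0,\\
	U_k&:=\{u\le x_k,\ \ n_k<r\le n_{k-1}\}&&\text{with target }x_k,\\
	U_k'&:=\Bigl\{x_k<u\le x_{k-1},\ \ 1\le n_{k-1}-r+1\le h_k\frac{g_{x_{k-1}}(u)}{g_{x_{k-1}}(x_k)}\Bigr\}&&\text{with target }x_{k-1},\\
	U_*&:=\{u\le x_m,\ \ 1\le n_m-r+1\le Hg_{x_m}(u)\}&&\text{with target }x_m .
\end{align*}
By the monotonicity of the weights, the slots in $U_k'$ lie in $(n_k,n_{k-1}]$. Hence the sets are disjoint. Let $U_\chi$ be their union, and let $Y_\chi$ be the number of its active sites. Finally, let $\cE_\chi$ be the event that, for each $k=1,\dots,m$, the site $(x_k,n_k+1)$ carries a copy that covers $x_{k-1}$.

\begin{lemma}\label{lem:trace}
On the event $B(x,n,t)$ there is a trace $\chi$ such that $\cE_\chi$ occurs and
\[
	Z(x,n)+t+h(\chi)\le Y_\chi .
\]
\end{lemma}

\begin{proof}
Write $Y(V)$ for the number of active sites in $V$. By Lemma~\ref{lem:basic}(a),
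\begin{equation}\label{eq:first}
	Z(x,n)=Z(x_0,n_0)+Y(U_0)-t .
\end{equation}
Suppose that $(x_{k-1},n_{k-1})$ has been defined. Give each copy pending at this site the \emph{score} $h/g_{x_{k-1}}(u)$, where $h$ is its age and $u$ its origin.

If no score exceeds $H$, we stop and set $m:=k-1$. Every pending copy then lies at an active site of $U_*$, so
\begin{equation}\label{eq:last}
	Z(x_m,n_m)\le Y(U_*).
\end{equation}

Otherwise, choose a copy of maximal score. Let $x_k$ be its origin and $h_k$ its age. Then $h_k>H$, and the copy lies at $(x_k,n_k+1)$ and covers $x_{k-1}$, as $\cE_\chi$ requires. Now consider any copy pending at $(x_{k-1},n_{k-1})$. If its origin is at most $x_k$, it covers $x_k$ and is pending at $(x_k,n_{k-1})$. If its origin exceeds $x_k$, then by maximality of the score it lies at an active site of $U_k'$. Therefore
\[
	Z(x_{k-1},n_{k-1})\le Z(x_k,n_{k-1})+Y(U_k').
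\]
The chosen copy has entry slot greater than $n_{k-1}$. By Lemma~\ref{lem:basic}(b), the site $(x_k,r)$ is busy for $n_k<r\le n_{k-1}$. So Lemma~\ref{lem:basic}(a) yields
\begin{equation}\label{eq:step}
	Z(x_{k-1},n_{k-1})\le Z(x_k,n_k)+Y(U_k)+Y(U_k')-h_k .
\end{equation}

The times $x_k+n_k$ decrease strictly, and nothing is pending at times $\le0$. The procedure therefore stops. Adding \eqref{eq:first}, \eqref{eq:last} and the inequalities~\eqref{eq:step} completes the proof.
\end{proof}

\subsection{Summing over traces}
\label{sec:summing}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:union}
	\E\bigl[z^{Z(x,n)};\,B(x,n,t)\bigr]\le\sum_\chi z^{-t-h(\chi)}\,\E\bigl[z^{Y_\chi};\,\cE_\chi\bigr].
\end{equation}
Fix a trace $\chi$. Define $\xi(r):=x_0$ for $r>n_0$, $\xi(r):=x_k$ for $n_k<r\le n_{k-1}$, and $\xi(r):=x_m$ for $r\le n_m$. This function is non-decreasing, and $U_\chi$ with its targets meets the requirements of Section~\ref{sec:counting}.

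On $U_0$, $U_k$ and $U_*$ the target equals $\xi(r)$. So~\eqref{eq:load} and Lemma~\ref{lem:g} give
\[
	\mu(U_0)\le\rho t,\qquad\mu(U_k)\le\rho h_k,\qquad\mu(U_*)\le HG .
\]
On $U_k'$ the target is $x_{k-1}$ and $\xi(r)=x_k$. The definition~\eqref{eq:g} of the weights gives
\[
	\mu(U_k')\le h_k\,z^{\ceil{(x_{k-1}-x_k)/L}}\,\frac{S_{x_{k-1}}(x_k)}{g_{x_{k-1}}(x_k)}\le\delta h_k .
\]
Altogether,
\begin{equation}\label{eq:mass}
	\mu(U_\chi)\le\rho t+(\rho+\delta)\,h(\chi)+HG .
\end{equation}

Next we account for $\cE_\chi$. Let $v_k$ be the class of $(x_k,n_k+1)$. These classes are distinct, because the times $x_k+n_k+1$ are. The event $\cE_\chi$ is the intersection of events $\cE_k$, where $\cE_k$ depends only on the mark of $v_k$.

Every site of $U_\chi$ with slot at most $n_k$ has first coordinate at most $x_k$. So no site of $v_k$ with first coordinate greater than $x_k$ belongs to $U_\chi$. Since $\xi(n_k+1)=x_k$, the first part of Lemma~\ref{lem:count} shows that on $\cE_k$,
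\[
	Y_{v_k}\le1+\floor{T/L}\le1+\floor{(T-d)/L}+\ceil{d/L},\qquad d:=x_{k-1}-x_k,
\]
where $T\ge d$ is the trip length of the vehicle of $v_k$. By Lemma~\ref{lem:laps},
\[
	\E\bigl[z^{Y_{v_k}};\,\cE_k\bigr]\le K\lambda^*(x_k,x_{k-1}).
\]
The other classes contribute a factor of at most $e^{\psi\mu(U_\chi)}$, by the second part of Lemma~\ref{lem:count} and because $\E z^{Y_v}\ge1$ for every $v$. We have $\log z-\rho\psi=\alpha$ and $\delta\psi=\alpha/2$. Using independence and~\eqref{eq:mass}, we find that the term of $\chi$ in~\eqref{eq:union} is at most
\[
	e^{\psi HG}e^{-\alpha t}\prod_{k=1}^mK\lambda^*(x_k,x_{k-1})\,e^{-\alpha h_k/2}.
\]
Sum over $x_m,\dots,x_1$ in this order using Lemma~\ref{lem:star}, and then over the $h_k$. By the choice of $H$, each index $k$ contributes at most
\[
	K^2\sum_{h>H}e^{-\alpha h/2}\le\frac{2K^2}{\alpha}\,e^{-\alpha H/2}\le\frac12 .
\]
Summing over $m\ge0$ gives the proposition with $M_z=2e^{\psi HG}$.
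\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Proposition~\ref{prop:moment} with $z=z_*$, and set $M:=M_{z_*}$. The case $t=0$ and Lemma~\ref{lem:basic}(c) show that the laws of $X(a)$, $a\ge0$, are tight when the ring starts empty. For an irreducible chain that is not positive recurrent, the probability of every finite set tends to zero. So the ring is stable, and by aperiodicity the law of $X(a)$ converges to the stationary law.

The event $\{D_i(a)\ge t\}$ equals $B(i,a-i+t-1,t)$, so its probability is at most $Me^{-\gamma t}$. This probability is the expectation of a bounded function of $X(a)$. Letting $a\to\infty$ gives the bound for $D_i$, and $W_i\le D_i$.
\end{proof}

\subsection{Optimality of the exponent}
\label{sec:lower}

The lower bounds come from rings with many light on-ramps and a single off-ramp. Let $N\ge3$, $L:=N+1$ and $q:=1/(1+\beta)$. For $j\le N$ put $p_j:=\rho q/N$, $q_{Lj}:=q$, and $q_{ij}:=0$ for $i\ne L$. For the unused type $L$ put $p_L:=0$ and $q_{iL}:=1$ for all $i$. Then $b_{jj}=\beta$ for $j\le N$, and $b_{LL}=0$. A vehicle uses any given station at most $1+\beta$ times on average, and the total arrival rate is $\rho q$. So this ring belongs to $\cR(\rho,\beta)$.

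Run it in stationarity, and define
\[
	V(n):=\sum_{j=1}^{N-1}Q_j(n+j).
\]
No vehicle exits from cells $1,\dots,N$. So if $V(n)>0$, cell $N$ is occupied at time $n+N$ and cell $L$ is occupied at time $n+L$. In particular,
\begin{equation}\label{eq:VW}
	\PP(W_N\ge t)\ge\PP\bigl(V(n)>0\text{ for }1\le n\le t\bigr).
\end{equation}
Let $J(n)$ be the number of $j\le N-1$ for which a vehicle joins queue $j$ at time $n+j$. Let $I(n)$ be the number of $j\le N-1$ for which a vehicle enters from queue $j$ at time $n+j$. Then
\begin{equation}\label{eq:V}
	V(n+1)=V(n)-I(n)+J(n+1).
\end{equation}
The $J(n)$ are independent and binomial with parameters $N-1$ and $\rho q/N$. Moreover $I(n)\le1$, and $I(n)=0$ if cell $1$ is occupied at time $n+1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Generate the exits from independent Bernoulli$(q)$ variables $\zeta(n)$: a vehicle in cell $L$ at time $n$ exits if and only if $\zeta(n)=1$. If $V(n-L)>0$, then cell $L$ is occupied at time $n$, and hence $I(n)\le\zeta(n)$.

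Let $F:=\{Q_2(2)>L\}$. If vehicles join queues $1$ and $2$ at $L+2$ consecutive times, starting from the empty state, then queue $2$ reaches length $L+1$. So $\PP(F)>0$. On $F$ we have $V(n)>0$ for $0\le n\le L$. The increments $J(n+1)-\zeta(n)$, $n\ge L$, are i.i.d.\ and independent of $F$. If $F$ occurs and their first $t$ partial sums are non-negative, then~\eqref{eq:V} and induction give $V(n)>0$ for $0\le n\le L+t$.

A sequence of $t$ numbers with non-negative sum has a cyclic shift whose partial sums are all non-negative. Writing $R_t$ for the sum of the first $t$ increments, we obtain from~\eqref{eq:VW}
\[
	\PP(W_N\ge t)\ge\PP(F)\,t^{-1}\,\PP(R_t\ge0).
\]
Cram\'er's theorem~\cite[Section~2.2]{DZ} states that $t^{-1}\log\PP(R_t\ge0)\to\inf_{\eta\ge0}\Lambda_N(\eta)$, where
\[
	\Lambda_N(\eta):=\log\E e^{\eta R_1}
	=(N-1)\log\Bigl(1+\frac{\rho q}{N}(e^\eta-1)\Bigr)+\log\bigl(1-q+qe^{-\eta}\bigr).
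\]
As $N\to\infty$, these convex functions converge locally uniformly to
\[
	\Lambda(\eta):=\rho q(e^\eta-1)+\log\bigl(1-q+qe^{-\eta}\bigr).
\]
Since $\Lambda(\eta)\to\infty$ as $\eta\to\infty$, the infima converge as well. The substitution $z=(1-q+qe^{-\eta})^{-1}$ maps $[0,\infty)$ onto the admissible values of $z$. It gives $e^\eta=z\varphi(z)$ and $q(e^\eta-1)=\psi(z)$, so that $\Lambda(\eta)=-\alpha(z)$. Hence $\inf_{\eta\ge0}\Lambda_N(\eta)\to-\gamma$, and it suffices to take $N$ large.
\end{proof}

\subsection{Rings without full laps}
\label{sec:nolaps}

We use the hitting time theorem~\cite{HK}. Let $R_m$ be a random walk with $R_0=0$ and i.i.d.\ integer steps that are at least $-1$. Let $\tau_j$ be the time of its first visit to $-j$. Then
\begin{equation}\label{eq:hit}
	\PP(\tau_j=m)=\frac jm\,\PP(R_m=-j),\qquad j,m\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
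For the lower bound, take the ring of Section~\ref{sec:lower} with $\beta=0$. Suppose that $J(1)+\dots+J(k)\ge k$ for all $k\le t$. Since $V(1)\ge J(1)$ and $I(n)\le1$, equation~\eqref{eq:V} gives $V(k)>0$ for $1\le k\le t$. As $N\to\infty$, the probability of our supposition tends to $\PP(\tau_1>t)$ for the walk whose steps are Poisson$(\rho)$ variables minus one. Put $m=t+1$. By~\eqref{eq:hit} and the bound $m!\le e\,m^{m+1/2}e^{-m}$,
\[
	\PP(\tau_1>t)\ge\PP(\tau_1=m)=\frac{e^{-\rho m}(\rho m)^{m-1}}{m!}\ge\frac{1}{e\rho}\,m^{-3/2}e^{-\gamma m}.
\]
Together with~\eqref{eq:VW}, this proves the lower bound.

For the upper bound, start a ring in $\cR(\rho,0)$ empty, fix $x$, and take $n$ with $x+n\ge L$. All trip lengths are less than $L$. So the variables $A(x,r)$, $r>n$, depend only on the marks of the sites $(u,r)$ with $x-L<u\le x$ and $r>n$. These sites lie in distinct classes. Hence the $A(x,r)$ are i.i.d., and each is a sum of independent Bernoulli variables with parameters $\lambda(u,x)$.

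They are also independent of $Z(x,n)$. Indeed, the vehicles present at the site $(u,r)$, with their arrival times and trip lengths, are determined by those at $(u-1,r)$ and $(u,r-1)$ and by the mark of $(u,r)$. By induction, $Z(x,n)$ is a function of the marks in the quadrant $\{u\le x,\ r\le n\}$. None of the classes above meets this quadrant.

Let $R_m:=\sum_{r=n+1}^{n+m}(A(x,r)-1)$. This walk has negative drift, so each $\tau_j$ is almost surely finite. On $B(x,n+t,t)$, Lemma~\ref{lem:basic}(a) gives $Z(x,n)+R_m\ge0$ for all $m\le t$, that is,
\begin{equation}\label{eq:tau}
	\tau_{Z(x,n)+1}>t .
\end{equation}

We estimate the right side of~\eqref{eq:hit}. Let $z:=1/\rho$ and $c:=\rho(1-\rho)/2$. For $0\le\lambda\le\rho$ and real $\theta$,
\[
	\bigl|1-\lambda+\lambda ze^{\mathrm i\theta}\bigr|^2=(1-\lambda+\lambda z)^2-2\lambda(1-\lambda)z(1-\cos\theta).
\]
Since $1-\lambda+\lambda z\le z$ and $1-\lambda\ge1-\rho$, it follows that
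\[
	\bigl|1-\lambda+\lambda ze^{\mathrm i\theta}\bigr|\le\exp\bigl(\lambda\,[\,z-1-c(1-\cos\theta)\,]\bigr).
\]
The expression in square brackets is non-negative, and the parameters $\lambda(u,x)$ sum to at most $\rho$. Applying Cauchy's formula to the generating function of $R_m+m$, we get
\[
	\PP(R_m=-j)\le\frac{z^{j-m}e^{\rho m(z-1)}}{2\pi}\int_{-\pi}^{\pi}e^{-\rho cm(1-\cos\theta)}\,\mathrm d\theta
	\le c'z^jm^{-1/2}e^{-\gamma m},
\]
where $c'$ depends only on $\rho$. By \eqref{eq:hit}, \eqref{eq:tau} and independence,
\[
	\PP\bigl(B(x,n+t,t)\bigr)\le c'\,\E\bigl[(Z(x,n)+1)\,z^{Z(x,n)+1}\bigr]\sum_{m>t}m^{-3/2}e^{-\gamma m}.
\]
Since $\alpha(z)=\gamma>0$, there is a $z'>z$ with $\alpha(z')>0$. Proposition~\ref{prop:moment}, applied with $z'$ and $t=0$, bounds the expectation in terms of $\rho$ alone. Letting $n\to\infty$ completes the proof.
\end{proof}

\section{Related models}
\label{sec:related}

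\subsection{Packet rings}

In the rings of~\cite{CKL,Bradley}, a slot can be refilled at the station where its packet is removed. A packet that crosses $k\ge1$ links then uses $k$ stations, which corresponds to the trip length $T=k-1$. The proof of Proposition~\ref{prop:moment} allows $T=0$, and uses the laws of the $T_j$ only through \eqref{eq:laps} and~\eqref{eq:load}.

Inequality~\eqref{eq:laps} holds with $\beta=0$ for arbitrary laws on $\{0,\dots,L-1\}$. It holds with $\beta=\max_j\E\floor{T_j/L}$ for geometric laws on $\Z_+$. In both cases the queue lengths and cell states still form a Markov chain. So Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:queues} hold for these rings, with arrival rates and destination laws that may vary from station to station. The special case of identical stations and uniform destinations gives the upper bound in Hypothesis~1 of~\cite{Bradley}.

\subsection{The infinite road}

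Replace the ring by stations indexed by $\Z$, with arbitrary arrival probabilities and trip-length laws on $\{1,2,\dots\}$. Assume that $\sum_{u\le x}\lambda(u,x)\le\rho<1$ for all $x$, and start the system empty. Up to time $n$, station $x$ is influenced only by stations $x-n,\dots,x$. Close this stretch into a ring by adding one station that has no arrivals and at which every vehicle exits. The resulting ring belongs to $\cR(\rho,0)$. Proposition~\ref{prop:moment} therefore gives
\[
	\PP\bigl(D_x(a)\ge t\bigr)\le M(\rho,0)\,\bigl(\rho e^{1-\rho}\bigr)^t
\]
at every station $x$ and every time $a$. It also bounds an exponential moment of the queue lengths, uniformly in space and time.

\section{Concluding remarks}
\label{sec:conclusions}

We have shown that a bound on the loads and a bound on the mean number of laps control the waiting times in every ring, and we have found the exact exponential rate of the worst case.

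We have not determined the best constant in front of the exponential. For fixed $\beta$ and $\rho\uparrow1$, the constants~\eqref{eq:constants} at $z=z_*$ satisfy $K\to1$ and $\delta\sim(1-\rho)/4$, while $H$ grows polynomially in $1/(1-\rho)$. Corollary~\ref{cor:queues} then gives only
\[
	\E W_i\le\exp\Bigl(\frac{4+o(1)}{1-\rho}\Bigr)
\]
uniformly over $\cR(\rho,\beta)$. The exponential growth comes from Lemma~\ref{lem:g}. We do not know whether rings with traffic on many length scales can produce such growth, or whether a bound polynomial in $1/(1-\rho)$ holds for all rings.

The optimality statements concern waiting times and busy periods, and we do not claim that the queue-length tail in Corollary~\ref{cor:queues} is optimal. Our method also needs spare capacity at every station, so it does not decide between null recurrence and transience when $\max_i\rho_i=1$.

\end{document}
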